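# Tight Communication Bounds for Lexicographic Max-Min Fairness in a Random Access Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much communication is needed to approach the lexicographic max-min fair link rates of a slotted Aloha network with $n$ nodes and general topology. Neighbors exchange $B$ bits per round. We show that, for some constant $C$, any randomized algorithm that gives every link at least a fraction $C(\log n)/n$ of its fair rate needs $\Omega(n^2/B)$ rounds in the worst case, even on networks of diameter three. For $B=\Theta(\log n)$ the result is tight in both parameters, up to constant factors. The exact fair rates can be found in $O(n^2/\log n)$ rounds by collecting the whole topology, and a fraction $\Omega((\log n)/n)$ can be guaranteed, with high probability, in a constant number of rounds.

## 1 Introduction

In a random access network, the share of the channel that a link receives is set by the attempt probabilities of the nodes around it. A standard goal is to choose these probabilities so that the rates are *lexicographic max-min* fair [2, 4]. An ad hoc network has no controller, so the nodes must find the probabilities by exchanging messages.

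Wang and Kar [3] gave distributed algorithms that maximize the smallest rate in an Aloha network. Wang, Kar and Pang [1] extended them to lexicographic fairness on general topologies. Their two procedures repeatedly solve a convex program and freeze its bottleneck links, and they describe how each step can be distributed. They prove convergence but do not bound the communication. It is natural to ask whether a better implementation, or another algorithm, can be substantially cheaper than collecting the entire topology.

We show that in the worst case it cannot, even if very poor approximations are accepted. Call an allocation an *$\alpha$-approximation* if every link receives at least $1/\alpha$ times its fair rate. With messages of $\Theta(\log n)$ bits, there are constants $0<c_0<C_0$ such that the randomized round complexity on general topologies is as follows.

| Guarantee | Rounds |
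|---|---|
| $1\le\alpha\le c_0\,n/\ln n$ | $\Theta(n^2/\log n)$ |
| $\alpha\ge C_0\,n/\ln n$ | $O(1)$ |

The lower bound is unconditional and allows unlimited local computation. It holds in the model of [1], with unit capacity and no weights. The hard networks are dense, and we make no claim about geometric topologies.

To our knowledge, no communication lower bound was known for this problem. Lexicographic optima are known to be unstable under perturbation [5, 6], but instability alone does not prevent a one-sided approximation. Related problems have much smaller known bounds. Fair utility objectives under linear packing constraints can be approximated in polylogarithmically many rounds [7], and for max-min allocation of indivisible goods, de Vos et al. [8] prove a lower bound of about $\sqrt n$ plus the diameter. Near-quadratic lower bounds were first obtained by Censor-Hillel, Khoury and Paz [9] for exact graph problems. Efron, Grossman and Khoury [10] prove $\Omega(n^2/\log^3 n)$ for a $(3/4+\epsilon)$-approximation of maximum independent set. Our bound loses no logarithmic factor and holds for an approximation factor that is almost linear in $n$.

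The proof uses the two-party simulation of [9], with two further ideas from earlier work. The hard two-party task is to locate a point relative to a line, following Hatami, Hosseini and Lovett [11] and Ahmed, Cheung, Hatami and Sareen [12]. We prove the variant of their bounds that we need. Small differences are magnified by a chain of square-root singularities, as in the work of Etessami and Yannakakis [13] on monotone polynomial equations. Our main task is to make an unweighted Aloha network with $n$ nodes store numbers of $\Theta(n^2)$ bits, compute with them, and expose the result in every approximate allocation.

Section 2 gives the model, and Section 3 develops the building blocks. Section 4 presents the lower bound and Section 5 the matching algorithms. Section 6 concludes. Proofs are collected in the appendix.

## 2 Problem Formulation

### 2.1 System Model

We use the model of [1]. A network consists of a connected undirected graph $G=(N,E)$ with $n$ nodes and a set $L$ of *links*, which are ordered pairs of adjacent nodes. Let $\bar K_j$ consist of node $j$ and its neighbors. Put $O_i=\{j:(i,j)\in L\}$, $I_j=\{i:(i,j)\in L\}$ and $d_i=|O_i|$. Node $i$ is a *transmitter* if $O_i\ne\emptyset$, and a *receiver* if $I_i\neq\emptyset$.

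Link $(i,j)$ has attempt probability $p_{ij}\ge0$, subject to $P_i=\sum_{j\in O_i}p_{ij}\le1$. Its rate is
$$x_{ij}(\mathbf p)=p_{ij}\prod_{v\in\bar K_j\setminus\{i\}}(1-P_v).\tag{1}$$

### 2.2 Fair Rates and Their Approximation

The *fair point* $\mathbf p^*$ maximizes, in lexicographic order, the vector of rates sorted from smallest to largest. The *fair rates* are $\mathbf x^*=\mathbf x(\mathbf p^*)$. A feasible $\mathbf p$ is an *$\alpha$-approximation* if $x_l(\mathbf p)\ge x_l^*/\alpha$ for all $l\in L$. Links are allowed to exceed their fair rates.

### 2.3 Communication Model

We use the CONGEST model [14]. Nodes are numbered $1,\dots,n$. Each node initially knows $n$, its own number, the numbers of its neighbors, and its incident links. In each synchronous round it may send up to $B$ bits to each neighbor. At the end, node $i$ outputs $p_{ij}$ for $j\in O_i$. Local computation is free, and the lower bound permits shared randomness.

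One round can simulate a radio slot with $B$-bit packets, including collision detection. The lower bound therefore also covers protocols that run on the Aloha channel itself.

## 3 Preliminaries

### 3.1 Link Systems

A *link system* is a directed graph without loops whose vertices are links, each with a *capacity* $c_l\in(0,1]$. If there is an arc $l'\to l$, we say that $l$ *hears* $l'$. The rates are
$$x_l(\mathbf p)=c_l\,p_l\prod_{l'\to l}(1-p_{l'}),\qquad 0\le p_l\le1.$$
We call $y_l=1-p_l$ the *idle probability* of $l$, and write $y(A)=\prod_{l\in A}y_l$.

Every link system with unit capacities is an instance of (1). Give each link its own transmitter and receiver, join them, and join the transmitter of $l'$ to the receiver of $l$ whenever $l'\to l$. Nodes that belong to no link may be added, with any incident edges, without changing the rates. Capacities below one will only be used to describe interference from other parts of a system.

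The first lemma restates facts from [1], allowing for capacities.

**Lemma 1** (Proof in the appendix) *In a network or a link system, the fair point exists and is unique, and all fair rates are positive. If success on link $l$ requires link $l'$ to be silent, then $x^*_{l'}\le x^*_l$.*

**Lemma 2** (Proof in the appendix) *Split a link system into parts $U$ and $V$, with no arc from $V$ to $U$. Give $U$ its own fair point. Multiply each capacity in $V$ by the idle probabilities that the link hears in $U$, and give $V$ the resulting fair point. If every rate in $U$ is at most every rate in $V$, or if no arc joins the parts, the result is the fair point of the whole system.*

### 3.2 Gates, Cliques and Amplifiers

We use three small systems.

- A *gate* has links $l_1\to l_2$, with capacities $c$ and $c'$. Its *output* is $l_1$.
- A *clique* has $q\ge2$ links of equal capacity $c$, all hearing one another.
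- An *amplifier* with parameter $\gamma\in(1,17/16]$ has five links. Links $l_1,l_2$ have capacity $c$ and hear each other. Links $l_3,l_4$ have capacity $c'$ and hear each other. Link $l_5$ has capacity $c'/\gamma$ and hears $l_1$ and $l_3$. The *output* is $l_1$.

**Lemma 3** (Proof in the appendix) *The following hold at the fair point.*

1. *The output of a gate has idle probability $c/(c+c')$, and both rates are $cc'/(c+c')$.*
2. *In a clique, every link has $p_l=1/q$ and rate $(c/q)(1-1/q)^{q-1}$.*
3. *Let $y$ be the idle probability of the output of an amplifier, and let $\nu=\big((\gamma+\gamma^{-1})/2\big)^4$. Then*
$$c/c'\le1/\nu\ \Rightarrow\ y=\tfrac12,\qquad\quad c/c'\ge\nu\ \Rightarrow\ \gamma^{2/3}\le2y\le\gamma\,c/c'.$$
*In both cases all five rates lie between $\min(c,c')/4$ and $\max(c,c')/4$.*

As an illustration, take $\gamma=1+10^{-6}$, so that $\nu\approx1+2\cdot10^{-12}$. A change of about four parts in $10^{12}$ in $c/c'$ changes which pair is the bottleneck, and this moves $y$ by more than $3\cdot10^{-7}$.

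### 3.3 Layered Systems

A *layered system* is a link system with unit capacities whose links are partitioned into *blocks*, with the blocks grouped into layers $1,\dots,m$. Every arc between different blocks goes from a lower layer to a higher one.

Its *nominal point* is obtained by treating the layers in increasing order. Each block receives its own fair point, where the capacity of a link is the product of the idle probabilities that it hears in lower layers.

The nominal point need not be fair, since a higher layer may have a smaller rate. The next lemma corrects this by adding interference.

**Lemma 4** (Proof in the appendix) *Suppose that the nominal rates of each block $Q$ in layer $i$ lie in $[\rho_Q,\sigma_i\rho_Q]$, where $\sigma_i\ge1$ and $\prod_i\sigma_i\le\sigma$. Let $M$ be a power of two with $M\ge m$ and $M\ge8\sigma/\rho_Q$ for all $Q$.*

*There is a unit-capacity system with fewer than $3M$ links, called the bank and depending only on $M$, with the following property. One can add arcs from the bank to the blocks so that the fair point agrees with the nominal point on the original links, and all fair rates are at most $8\sigma/M$. The arcs into $Q$ depend only on $M$, $\rho_Q$, its layer, and $\sigma_1,\dots,\sigma_m$. Different blocks may use different copies of the bank.*

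### 3.4 Registers

All values in this subsection are nominal. The *gate on $(A,A')$* is a gate whose first link hears the set $A$ of earlier links and whose second link hears the set $A'$. Its output has idle probability $y(A)/(y(A)+y(A'))$. The output of a gate on $(\emptyset,\emptyset)$ is called a *half*.

A *register holding $z>0$* is a pair of links $z^+,z^-$ with idle probabilities $z/(1+z)$ and $1/(1+z)$. The outputs of the gates on $(A,A')$ and $(A',A)$ form a register holding $y(A)/y(A')$. This gives the following operations.

| Result | $A$ | $A'$ |
|---|---|---|
| $1$ | $\emptyset$ | $\emptyset$ |
| a copy of $z$ | $\{z^+\}$ | $\{z^-\}$ |
| $1/z$ | $\{z^-\}$ | $\{z^+\}$ |
| $1+z$ | $\emptyset$ | $\{z^-\}$ |
| $z_1z_2$ (disjoint registers) | $\{z_1^+,z_2^+\}$ | $\{z_1^-,z_2^-\}$ |

Since $z_1+z_2=z_1(1+z_2/z_1)$, every sum, product or quotient costs $O(1)$ gates. If the operands lie in $[1/10,10]$, the rates of these gates are bounded below by an absolute constant.

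A gate may hear many links, and this lets $O(k)$ gates store about $k^2$ bits.

**Lemma 5** (Proof in the appendix) *Let $k$ be a sufficiently large power of two, and let $1\le z\le1+1/(k+1)$. There is a sequence of $O(k)$ gates, each of nominal rate $\Omega(1/k)$, ending in a register that holds some $\tilde z$ with $|\ln\tilde z-\ln z|\le2^{-k^2}$. Only the arcs depend on $z$.*

## 4 Lower Bound Based on Locating a Point Relative to a Line

### 4.1 The Two-Party Problem

Let $W\ge2$ and $1\le D\le W$ be integers. For $j\in\{0,\dots,D-1\}$, define a distribution $\mathcal D_j$ as follows. Choose independent uniform integers
$$a,u\in[0,W^7),\qquad b\in[0,W^{16}),\qquad r\in[jW^3,(j+1)W^3),$$
and put $v=au+b+r$, so that $v<2W^{16}$. Alice receives the line $(a,b)$ and Bob receives the point $(u,v)$. The index $j$ records how far the point lies above the line.

The next lemma is a many-valued variant of the discrepancy bounds in [11, 12].

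**Lemma 6** (Proof in the appendix) *For all functions $f,g$ with values in $[0,1]$ and all $j$,*
$$\big|\mathbb E_{\mathcal D_j}[f(a,b)g(u,v)]-\mathbb E_{\mathcal D_0}[f(a,b)g(u,v)]\big|\le9/W.$$

### 4.2 Construction of the Network

Let $k$ be a large power of four, and set
$$D=\sqrt k,\qquad W=2^{\lfloor k^2/20\rfloor},\qquad\varepsilon=W^{-9},\qquad H=2\log_2k,\qquad t=\lceil25\ln\log_2k\rceil .$$
Define amplifier parameters by
$$\gamma_0=17/16,\qquad\nu_h=\big((\gamma_h+\gamma_h^{-1})/2\big)^4,\qquad\gamma_{h+1}=\nu_h^3.\tag{2}$$

The players receive two independent instances, with indices $\mathbf j=(j_1,j_2)$. Thus $\mathbf j$ has $k$ possible values. Steps 1 to 4 are carried out once for each instance.

1. Using Lemma 5, Alice builds registers approximating $1+\varepsilon a$ and $1+\varepsilon^2b$. Bob does the same for $1+\varepsilon u$, $1+\varepsilon^2(v+\frac12)$ and $1+\varepsilon^2DW^3$. By repeated averaging, starting from $1$ and the last number, he obtains approximations of $1+\varepsilon^2iW^3$ for $0\le i\le D$. He also builds $t$ halves, and exact registers for $\gamma_h$ and $\nu_h$, $0\le h\le H$.

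2. Bob copies Alice's two registers. From the stored approximations he computes a register for $X/Y_i$, for each $0\le i\le D$, where
$$\begin{aligned}X&=(1+\varepsilon a)+(1+\varepsilon u)+\big(1+\varepsilon^2(v+\tfrac12)\big),\\ Y_i&=(1+\varepsilon a)(1+\varepsilon u)+(1+\varepsilon^2b)+(1+\varepsilon^2iW^3).\end{aligned}$$
In instance $s$, the first link of this register is assigned the *test* "$j_s\ge i$", and the second the test "$j_s<i$".

3. For each test, Bob builds a chain of amplifiers with parameters $\gamma_H,\gamma_{H-1},\dots,\gamma_0$. The input of the first is the link of the test. Each later input is the preceding output. In amplifier $h$:
   - $l_1,l_2$ hear the input, $\nu_h^-$ and $\gamma_h^+$;
   - $l_3,l_4$ hear a half, $\nu_h^+$ and $\gamma_h^+$;
   - $l_5$ hears a half, $\nu_h^+$ and $\gamma_h^-$.

   The last amplifier is built in $t$ copies with the same input.

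4. For each test, Bob builds $\log_2k$ gates on $(A,A')$, where $A$ consists of the $t$ outputs from step 3 and $A'$ consists of $t$ halves. The outputs of these gates are the *jammers* of the test.

5. Lemma 4 is applied to everything built so far, with one bank for each player. We take $M=O(k)$ large enough that all rates are at most $1/(4k)$. The hypotheses are checked in Appendix G.

6. Bob adds a *target* link $T_{\mathbf i}$ for each $\mathbf i\in\{0,\dots,D-1\}^2$. Targets hear nothing. For each test he adds a *blocker*, which hears the jammers of the test and every $T_{\mathbf i}$ such that the test would be true if $\mathbf j$ were $\mathbf i$. He also adds a *monitor*, which hears all targets.

7. The link system is turned into a network as in Section 3.1. Each player adds a *hub*, a node that belongs to no link and is adjacent to all of that player's other nodes. The two hubs are joined.

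The idea is that the sign of $X-Y_i$ answers a test, and the amplifiers make the answer visible. The jammers of a false test turn its blocker into a bottleneck for all the targets that it hears. Only $T_{\mathbf j}$ escapes. The monitor prevents an algorithm from being generous to all targets at once. Using two instances lets $O(\sqrt k)$ tests control $k$ targets.

**Lemma 7** (Proof in the appendix) *The network has $O(k)$ nodes and diameter at most three, and each node belongs to at most one link. The node set is fixed, each player's side depends only on that player's input, and the sides are joined by 17 fixed edges. For inputs in the support of $\mathcal D_{j_1}\times\mathcal D_{j_2}$, the target $T_{\mathbf j}$ and the monitor have fair rate at least $1/9$, and every other target has fair rate at most $1/k$.*

### 4.3 The Lower Bound

**Theorem 1** (Proof in the appendix) *There is a constant $c_0>0$ such that the following holds for all sufficiently large $n$ and all $B\ge1$. Consider the $n$-node networks of diameter at most three in which each node belongs to at most one link. Any randomized algorithm that outputs a $(c_0n/\ln n)$-approximation with probability at least $1/2$ on each such network needs at least $c_0n^2/B$ rounds.*

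The same networks show that even a single comparison is hard.

**Corollary 1** (Proof in the appendix) *There is a constant $c_1>0$ such that the following holds in the same setting. Two links are named, with the promise that their fair rates differ by a factor of at least $c_1n$. For the transmitter of the first link to decide which rate is larger, with success probability at least $\frac12+2^{-c_1n^2}$, requires $c_1n^2/B$ rounds in the worst case.*

The procedures of [1] freeze links in order of their fair rates, so Corollary 1 applies to deciding which of two links is frozen first. Those procedures exchange real numbers. In any implementation with finite messages that meets the guarantee of Theorem 1, the number of rounds times the message length must be $\Omega(n^2)$.

## 5 Algorithms That Match the Lower Bound

### 5.1 Collecting the Topology

The neighbors and outgoing links of a node can be described in $2n$ bits. Let $B\ge\log_2n$. Pipelining along a breadth-first tree [14] delivers all these descriptions to all nodes in $O(n^2/B+n)$ rounds. Each node can then determine $\mathbf p^*$ locally. Hence the number of rounds in Theorem 1 is optimal for $\log_2n\le B\le n$.

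### 5.2 Algorithm Based on Identifying Weak Transmitters

The approximation factor in Theorem 1 is also optimal up to a constant. Write $\Lambda=\ln n$. For a transmitter $u$ and a receiver $w$, let
$$C(u,w)=\big|\{(v,j)\in L:\ u\in\bar K_j,\ v\in\bar K_w\}\big|.$$
If $C(u,w)$ is large, then $u$ interferes with many links that all crowd the same receiver, and Lemma 1 forces the fair rates of $u$ to be small. We detect this with a random linear sketch, in the manner of Alon, Matias and Szegedy [15].

1. Each receiver $j$ computes $S_j=\sum_{v\in I_j}d_v$ and reports it to the nodes of $I_j$.

2. Each receiver $w$ draws $\xi_w$ uniformly from $\{-n,\dots,n\}$. Other nodes take $\xi_w=0$. In three rounds of summation, each transmitter $u$ obtains
$$Z_u=\sum_{j\in\bar K_u}\ \sum_{v\in I_j}\ \sum_{w\in\bar K_v}\xi_w=\sum_wC(u,w)\,\xi_w .$$
This is done 30 times independently. Let $\hat Z_u$ be the largest $|Z_u|$ observed.

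3. Transmitter $u$ is *weak* if $S_j\ge\Lambda^2d_u$ for some $j\in O_u$, or if $\hat Z_u\ge n^{1.6}d_u$. Otherwise it is *strong*. It announces which case holds.

4. Receiver $j$ announces that it is *busy* if $\bar K_j$ contains at least $n/\Lambda$ strong transmitters.

5. Transmitter $u$ sets
$$p_{uj}=\begin{cases}n^{-0.8}&\text{if $j$ is busy},\\ \Lambda/(16nd_u)&\text{if $j$ is not busy and $u$ is strong},\\ 1/(nd_u)&\text{if $j$ is not busy and $u$ is weak}.\end{cases}$$
If these values sum to more than one, it uses $1/(nd_u)$ on all its links instead.

**Theorem 2** (Proof in the appendix) *The procedure takes $O(1)$ rounds with messages of $O(\log n)$ bits. For all sufficiently large $n$, on every $n$-node network, it outputs a $(16e^3n/\ln n)$-approximation with probability at least $1-1/n$.*

The difficulty in Theorem 1 comes from the lexicographic requirement. Let $\Gamma$ be the maximum of $\sum_{v\in\bar K_w}d_v$ over receivers $w$. Setting $p_l=1/(2\Gamma)$ gives every link a rate of at least $1/(4\Gamma)$. By inequality (4) in Appendix I, the smallest fair rate is at most $3\Lambda/\Gamma$. So the smallest rate alone can be approximated within a factor $12\ln n$, in a number of rounds proportional to the diameter.

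## 6 Conclusion

We have determined the round complexity of approximate lexicographic max-min fairness in Aloha networks of general topology, with messages of logarithmic length, for all approximation factors outside a constant-factor window around $n/\log n$. Above the window, constantly many rounds suffice. Below it, no algorithm is asymptotically faster in the worst case than collecting the topology.

A substantially cheaper implementation of the procedures in [1] must therefore restrict the topology or give up the link-by-link guarantee. The complexity on unit disk graphs and on networks of bounded degree remains open.

## Appendix

## A Proof of Lemma 1

Of two rate vectors with different sorted versions, the lexicographically better one has fewer entries equal to the smallest value at which their multiplicities differ. Two facts follow.

- **(F1)** Entries common to both vectors do not affect the comparison.
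- **(F2)** A change is an improvement if it raises a rate equal to $\tau$ and every rate that it lowers stays above $\tau$.

The sorted rates are continuous on a compact set, so a fair point exists. Small positive attempt probabilities give positive rates, so all fair rates are positive.

Suppose that $\mathbf p\ne\mathbf p'$ are both fair. Each $\ln x_l$ is concave on the segment between them, and strictly so if $p_l\ne p'_l$. Hence, for every $m$, the sum of the $m$ smallest log-rates at the midpoint is at least its common value at the endpoints. For $m=|L|$ the inequality is strict. Taking the first $m$ with strict inequality shows that the midpoint is better, a contradiction.

Finally, suppose that $l$ requires $l'$ to be silent and $x^*_{l'}>x^*_l$. Lower $p_{l'}$ slightly. If the two links share a transmitter, add the same amount to $p_l$. This raises $x_l$ and lowers only $x_{l'}$, contradicting (F2). ∎

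## B Proof of Lemma 2

If no arc joins the parts, the claim follows from (F1). Otherwise let $\mathbf x$ be the rates at the constructed point. Write $s(\cdot)$ for the vector of the $|U|$ smallest entries, in increasing order. The rates in $U$ depend only on the probabilities in $U$. In lexicographic order,
$$s(\mathbf x^*)\preceq s(\mathbf x^*|_U)\preceq s(\mathbf x|_U)=s(\mathbf x)\preceq s(\mathbf x^*).$$
The first relation holds coordinatewise. The second is fairness within $U$, the equality is the hypothesis, and the last relation is fairness of $\mathbf x^*$.

All terms are therefore equal. By uniqueness, $\mathbf p^*$ agrees with the constructed point on $U$. By (F1), it also agrees on $V$. ∎

## C Proof of Lemma 3

A link that nobody hears has attempt probability one at the fair point. In a gate, the smallest rate is then $\min\{cp,\,c'(1-p)\}$, which is maximized only at $p=c'/(c+c')$. This proves part 1.

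In a clique, Lemma 1 makes all rates equal and positive. So all the ratios $p_l/(1-p_l)$ are equal. Maximizing $p(1-p)^{q-1}$ proves part 2.

For part 3, put $\delta=1-1/\gamma\le1/17$ and $c''=c'(1-\delta)$. Then
$$\nu=(1+\gamma\delta^2/2)^4\ge1+2\delta^2\ge\max\Big\{\frac1{1-\delta^2},\ \frac{(1-\delta)^2}{1-2\delta}\Big\}.$$

Consider first a pair of links of capacity $s\ge c''$ that hear each other, with a third link of capacity $c''/2$ that hears one of them. As in a clique, the pair has a common attempt probability $p$. The smallest rate is $(1-p)\min\{sp,\,c''/2\}$. It is maximized only at $p=c''/(2s)\le1/2$, where all three rates equal
$$R(s)=\frac{c''}2\Big(1-\frac{c''}{2s}\Big)\le\frac s4 .$$

Suppose that $c/c'\le1/\nu$. The pair $\{l_1,l_2\}$ alone has idle probabilities $1/2$ and rate $c/4$. The other three links then have rate $R(c')=c'(1-\delta^2)/4\ge c/4$. By Lemma 2 this is the fair point, so $y=1/2$.

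Suppose that $c/c'\ge\nu$. The pair $\{l_3,l_4\}$ alone has idle probabilities $1/2$ and rate $c'/4$. The other three links then have rate
$$R(c)=\frac{c'}4\Big(2(1-\delta)-(1-\delta)^2\frac{c'}c\Big)\ge\frac{c'}4 .$$
By Lemma 2 this is the fair point, and $2y=2-c''/c$. Hence $1+\delta\le2y\le c/c''=\gamma c/c'$. Also $1+\delta\ge\gamma^{2/3}$, because $(1+\delta)^3(1-\delta)^2\ge(1+\delta)(1-2\delta^2)\ge1$.

In both cases the rates lie in the stated interval. ∎

## D Proof of Lemma 4

*The bank.* Let $M=2^\ell$. Take cliques $Q_\ell,\dots,Q_1$, where $Q_s$ has $2^s$ links. Let $A_s$ be a largest subset of $Q_s$ with $\pi_s=(1-2^{-s})^{|A_s|}\ge1/2$. It is a proper subset, so $\pi_s<\frac12(1-2^{-s})^{-1}$. Also $\pi_1=1/2$. Since $\prod_{s\ge2}(1-2^{-s})\ge1/2$, we have
$$\prod_{s=2}^\ell\pi_s\le4/M .$$

Let each link of $Q_s$ hear $A_{s'}$ for all $s'>s$. By Lemma 3, the nominal rate of $Q_s$ is
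$$r_s=2^{-s}(1-2^{-s})^{2^s-1}\prod_{s'>s}\pi_{s'}.$$
The quantity $(1-1/q)^{q-1}$ decreases in $q$, so $r_{s-1}/r_s\ge2\pi_s\ge1$. By Lemma 2 the nominal point is fair, and all rates are at most $r_1\le1/M$.

Complete the bank with a separate clique of $M$ links. Their idle probabilities are $1-1/M$, and their rates are at most $1/M$.

*Available factors.* We claim that for every $\kappa\in[2/M,1]$ the bank has a subset $A$ with
$$\kappa\le y(A)\le\kappa/(1-1/M).\tag{3}$$
Include $A_\ell,A_{\ell-1},\dots$ for as long as the product stays at least $\kappa$. Each $\pi_s$ is at least $1/2$ and the full product is at most $2/M$, so this ends in $[\kappa,2\kappa)$. Then include links of the separate clique under the same rule. Their full product is less than $1/2$, so (3) follows.

*Ordering the layers.* Put $\lambda_1=2/M$ and $\lambda_{i+1}=\lambda_i\sigma_i/(1-1/M)$. Since $m\le M$, we have $\lambda_{m+1}\le8\sigma/M$. For a block $Q$ in layer $i$, the number $\kappa=\lambda_i/\rho_Q$ lies in $[2/M,1]$. Let all links of $Q$ hear one set $A$ satisfying (3).

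This multiplies all capacities in $Q$ by the same factor. The nominal probabilities are unchanged, and the nominal rates of layer $i$ now lie in $[\lambda_i,\lambda_{i+1}]$. Apply Lemma 2, starting from the banks and adding one layer at a time. ∎

## E Proof of Lemma 5

*Digits.* Build registers for $z_j=1+2^{-j}$, $0\le j\le k$, using $z_{j+1}=(1+z_j)/2$. Build a set $\mathcal H$ of $\log_2k$ halves. For $1\le j\le k$, let $s_j$ be the output of the gate on $(\{z_j^-\},\mathcal H\cup\{z_j^+\})$, and let $s_j'$ be the output of a new gate on $(\emptyset,\mathcal H)$. These gates have rates $\Omega(1/k)$, and
$$y_{s_j}=\frac1{1+z_j/k},\qquad y_{s'_j}=\frac1{1+1/k}.$$

Put $\theta_j=\ln\big(1+2^{-j}/(k+1)\big)$ for $0\le j\le k$, so that $y_{s_j'}/y_{s_j}=e^{\theta_j}$ for $j\ge1$. For $J\subseteq\{1,\dots,k\}$, write $\theta_J=\sum_{j\in J}\theta_j$. Two gates on the sets $\{s'_j\}_{j\in J}$ and $\{s_j\}_{j\in J}$ give a register holding $e^{\theta_J}$. Their capacities are at least $(1+2/k)^{-k}\ge e^{-2}$, so their rates are $\Omega(1)$.

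Since $\theta_{j-1}\le2\theta_j$, greedy subtraction writes every number in $[0,\theta_0]$ as some $\theta_J$ plus a remainder in $[0,\theta_k]$.

*Shifting.* Let $\eta=2^{2-k}$ and $\beta=z_{k-2}=1+\eta$. Define
$$\varphi(w)=\ln\frac{1+\beta e^w}{\beta+e^w},\qquad\text{so that}\qquad\varphi(0)=0,\quad\varphi'(w)=\frac{\beta^2-1}{\beta^2+1+2\beta\cosh w}.$$
For large $k$ we have $\eta/3\le\varphi'\le\eta/2$ on $[0,\theta_0]$, and $\theta_0\ge\frac3{4(k+1)}$. Hence $\varphi(\theta_0)\ge2^{-k}/(k+1)\ge\theta_k$. Every remainder is therefore $\varphi(w)$ for some $w\in[0,\theta_0]$.

*Expansion.* Starting from $w_0=\ln z$, choose sets $J_i$ and numbers $w_{i+1}\in[0,\theta_0]$ with
$$w_i=\theta_{J_i}+\varphi(w_{i+1}),\qquad0\le i\le k+1.$$
Put $\tilde w_{k+2}=0$ and $\tilde w_i=\theta_{J_i}+\varphi(\tilde w_{i+1})$. By monotonicity $0\le\tilde w_i\le w_i$, and
$$w_0-\tilde w_0\le(\eta/2)^{k+2}\theta_0\le2^{-k^2}.$$
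A register for $e^{\tilde w_i}$ is obtained from one for $e^{\tilde w_{i+1}}$ with $O(1)$ gates of rate $\Omega(1)$. Only the sets $J_i$ depend on $z$. ∎

## F Proof of Lemma 6

Under every $\mathcal D_j$, the probability that $v\ge W^{16}$ is at most $(W^{14}+W^4)/W^{16}\le1/W$. So replacing $v$ by $v\bmod W^{16}$ changes the difference in the lemma by at most $2/W$. We make this replacement.

Write $\mathrm e(\theta)=e^{2\pi\mathrm i\theta}$, and let $\|\theta\|$ be the distance from $\theta$ to the nearest integer. Expand $f$ and $g$ in their second arguments in the characters $b\mapsto\mathrm e(\theta b)$, where $\theta$ ranges over the multiples of $W^{-16}$ in $[0,1)$. Averaging over $b$ gives
$$\mathbb E_{\mathcal D_j}[fg]=\sum_\theta\omega_j(\theta)\ \mathbb E_{a,u}\Big[\overline{\hat f(a,\theta)}\,\hat g(u,\theta)\,\mathrm e(\theta au)\Big],$$
where $\omega_j(\theta)=\mathbb E\,\mathrm e(\theta r)=\mathrm e(\theta jW^3)\,\omega_0(\theta)$.

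Put $V=W^7$. Let $\psi(\theta)\le1$ be the operator norm of the $V\times V$ matrix $\big(\mathrm e(\theta au)/V\big)_{a,u}$. The inner expectation is at most
$$\psi(\theta)\,\big(\mathbb E_a|\hat f(a,\theta)|^2\big)^{1/2}\big(\mathbb E_u|\hat g(u,\theta)|^2\big)^{1/2}$$
in absolute value. By the Cauchy–Schwarz inequality and Parseval's identity, the difference between the expectations for $j$ and $0$ is at most $\max_\theta|\omega_j(\theta)-\omega_0(\theta)|\,\psi(\theta)$. Let $\tau=\|\theta\|$. There are three cases.

1. If $\tau\le W^{-5}$, then $|\omega_j-\omega_0|\le2\pi\tau jW^3\le2\pi/W$.

2. If $\tau\ge W^{-2}$, summing a geometric series gives $|\omega_0|\le1/(2W^3\tau)$. So $|\omega_j-\omega_0|\le1/W$.

3. Let $W^{-5}<\tau<W^{-2}$. Bounding the norm of the Gram matrix by its largest absolute row sum gives
$$\psi^2\le V^{-2}\max_a\sum_{a'}\min\Big\{V,\ \frac1{2\|\theta(a-a')\|}\Big\}.$$
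Any $\lfloor1/\tau\rfloor$ consecutive multiples of $\theta$ are $\tau$-separated modulo one, so at most two of them are at distance less than $\tau$ from an integer. Thus at most $2(2V\tau+1)$ values of $a'$ have $\|\theta(a-a')\|<\tau$. Consequently
$$\psi^2\le4\tau+\frac2V+\frac1{2\tau V}\le\frac7{W^2},$$
and $|\omega_j-\omega_0|\,\psi\le2\sqrt7/W<2\pi/W$.

The total is at most $(2\pi+2)/W<9/W$. ∎

## G Proof of Lemma 7

We first compute the nominal values in steps 1 to 4.

*Step 2.* The numbers to which Lemma 5 is applied lie in $[1,1+2W^{-2}]$, as it requires. Averaging does not increase absolute errors. So the computed values satisfy
$$X-Y_i=\varepsilon^2\big(r+\tfrac12-iW^3\big)+O(2^{-k^2}),\qquad X+Y_i=6+o(1).$$
Here $\varepsilon^2\ge2^{-0.9k^2}$ and $\frac12\le|r+\frac12-iW^3|\le W^4$. Hence the idle probability $y$ of the link of any test satisfies
$$\varepsilon^2/20\le|2y-1|\le W^{-14},$$
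and $2y>1$ exactly when the test is true.

*Step 3.* By (2), $\ln\gamma_{h+1}=12\ln\cosh(\ln\gamma_h)\le6\ln^2\gamma_h$. Since $6\ln\gamma_0<1/2$, the $\gamma_h$ decrease and $0<\ln\gamma_h\le2^{-2^h}$.

If the input of amplifier $h$ has idle probability $y$, then $c/c'=2y/\nu_h$, and $l_5$ has capacity $c'/\gamma_h$. So Lemma 3 applies as follows.

- For a false test, every input has $y\le1/2$, and every output has idle probability exactly $1/2$.
- For a true test, the first input has $2y\ge1+\varepsilon^2/20\ge\nu_H^2$, because $\ln\nu_H^2\le\ln\gamma_{H+1}\le2^{-2k^2}$. An input with $2y\ge\nu_h^2$ gives an output with $2y'\ge\gamma_h^{2/3}$, which equals $\nu_{h-1}^2$ when $h\ge1$. By induction the last outputs have $2y'\ge\gamma_0^{2/3}$.

Put $\Delta_h=1/k+\sum_{h'=h+1}^{H+1}\ln\gamma_{h'}$. The upper bound in Lemma 3 shows inductively that the input of amplifier $h$ has $|\ln2y|\le\Delta_h$. Also $\ln\nu_h\le\Delta_h$. So the rates of this amplifier lie in
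$$\big[\tfrac{c'}4e^{-2\Delta_h},\ \tfrac{c'}4e^{2\Delta_h}\big],$$
where $c'\ge1/8$ does not depend on the players' inputs. Moreover,
$$\sum_{h=0}^H\Delta_h\le\frac{H+1}k+\sum_{h\ge1}h\,2^{-2^h}=O(1).$$

*Step 4.* These gates have $c'=2^{-t}\le c$, so their rates lie in $[2^{-t-1},2^{-t}]$. For a false test $c=c'$, and the idle probabilities of the jammers have product $1/k$. For a true test, $c/c'\ge\gamma_0^{2t/3}\ge\log_2k$, since $\frac23\ln\frac{17}{16}>\frac1{25}$. The product is then at least $(1+1/\log_2k)^{-\log_2k}\ge1/e$.

*Step 5.* We choose the layers and the parameters of Lemma 4.

- Each of the $O(k)$ gates of step 1 is a layer by itself, with $\sigma_i=1$. Its $\rho_Q$ is its nominal rate, which is $\Omega(1/k)$ and is known to its owner.
- Step 2 is performed in parallel for all $i$, so it takes $O(1)$ layers. For these, $\rho_Q$ and $\sigma_i$ are absolute constants.
- The amplifiers with parameter $\gamma_h$ form one layer, with $\rho_Q=\frac{c'}4e^{-2\Delta_h}$ and $\sigma_i=e^{4\Delta_h}$.
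- Step 4 is one layer, with $\sigma_i=2$ and $\rho_Q=2^{-t-1}$. This is at least $1/k$ for large $k$.

There are $O(k)$ layers, $\sigma=O(1)$, and every $\rho_Q$ is $\Omega(1/k)$. So some $M=O(k)$, independent of the inputs, satisfies the hypotheses of Lemma 4 and has $8\sigma/M\le1/(4k)$. Each player can choose the arcs from their own bank without knowing the other's input.

*Step 6.* Let $U$ consist of the links from steps 1 to 5, and $V$ of the links from step 6. At the fair point of $U$, the blockers of false tests have capacity $1/k$, and those of true tests have capacity at least $1/e$.

Giving each target probability $1/k$ and the other links of $V$ probability one yields rates of at least $(1/k)(1-1/k)^k\ge1/(4k)$. So all fair rates of $V$ are at least $1/(4k)$. By Lemma 2, they are also its fair rates in the whole network.

The rate of a target equals its attempt probability. If $\mathbf i\ne\mathbf j$, some test holds for $\mathbf i$ and fails for $\mathbf j$. Its blocker hears $T_{\mathbf i}$ and has rate at most $1/k$. By Lemma 1, $T_{\mathbf i}$ has fair rate at most $1/k$.

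Let $p$ be the fair attempt probability of $T_{\mathbf j}$. It is heard only by the monitor and by blockers of true tests. Nobody hears these links, so each has attempt probability one, and rate at least
$$e^{-1}(1-1/k)^{k-1}(1-p)\ge e^{-2}(1-p).$$
If $p<e^{-2}(1-p)$, a small increase of $p$ would be an improvement by (F2). So $p\ge1/(1+e^2)>1/9$. By Lemma 1 the monitor also has fair rate at least $1/9$.

*Size and cut.* Steps 1, 5 and 6 use $O(k)$ links, and steps 2 to 4 use $O(\sqrt k\log k)$. The only arcs between the sides come from copying Alice's four registers, at four arcs each. With the edge between the hubs, this gives 17 edges. The hubs make the diameter at most three. ∎

## H Proofs of Theorem 1 and Corollary 1

Take the largest power of four $k$ for which the network has at most $n$ nodes. Then $k=\Theta(n)$. Pad the network to $n$ nodes by attaching nodes without links to Bob's hub. Write $\Pr_{\mathbf j}$ for probability when the inputs are drawn from $\mathcal D_{j_1}\times\mathcal D_{j_2}$.

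Consider an algorithm that stops after $R$ rounds, and an event $\mathcal E$ determined by the outputs of Bob's nodes. Fix the random bits. Each player can simulate their own side, given the messages on the 17 cut edges. These messages have at most $2^{34(B+1)R}$ possible transcripts.

The input pairs that produce a given transcript form a product set. Whether $\mathcal E$ occurs depends only on the transcript and Bob's input. So $\mathcal E$ is a disjoint union of at most $2^{34(B+1)R}$ product sets.

Apply Lemma 6 to each instance in turn, conditioning on the inputs of the other instance. The probability of each product set changes by at most $18/W$ between $\mathbf j$ and $\mathbf 0=(0,0)$. Summing, and averaging over the random bits, we obtain
$$\big|\Pr\nolimits_{\mathbf j}[\mathcal E]-\Pr\nolimits_{\mathbf 0}[\mathcal E]\big|\le2^{34(B+1)R}\cdot18/W.\tag{$*$}$$

*Theorem 1.* Let $\alpha=k/(30\ln k)$. If $c_0$ is small enough, every $(c_0n/\ln n)$-approximation is an $\alpha$-approximation. From the output $\mathbf p$, Bob forms the list
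$$\mathcal L=\{\mathbf i:\ p_{T_{\mathbf i}}\ge1/(9\alpha)\},$$
and replaces it by the empty list if it has more than $0.3k$ entries.

Suppose that $\mathbf p$ is an $\alpha$-approximation. By Lemma 7, $p_{T_{\mathbf j}}\ge1/(9\alpha)$. The rate of the monitor is at least $1/(9\alpha)$ and at most $\exp(-\sum_{\mathbf i}p_{T_{\mathbf i}})$. So $\sum_{\mathbf i}p_{T_{\mathbf i}}\le\ln(9\alpha)$, and the list has at most $9\alpha\ln(9\alpha)\le0.3k$ entries. Hence $\mathbf j\in\mathcal L$.

It follows that $\Pr_{\mathbf j}[\mathbf j\in\mathcal L]\ge1/2$ for all $k$ values of $\mathbf j$. Since $|\mathcal L|\le0.3k$ always, some $\mathbf j$ has $\Pr_{\mathbf 0}[\mathbf j\in\mathcal L]\le0.3$. For this $\mathbf j$, inequality $(*)$ gives $2^{34(B+1)R}\ge W/90$. Therefore
$$R\ge\frac{\lfloor k^2/20\rfloor-7}{34(B+1)}=\Omega(n^2/B).\qquad∎$$

*Corollary 1.* Name the links $T_{(0,0)}$ and $T_{(1,1)}$. For $\mathbf j=(0,0)$ the first fair rate is at least $k/9$ times the second. For $\mathbf j=(1,1)$ the reverse holds.

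Let $\mathcal E$ be the event that the first rate is declared larger. If the success probability is at least $\frac12+W^{-1/2}$, the left side of $(*)$ for $\mathbf j=(1,1)$ is at least $2W^{-1/2}$. So $2^{34(B+1)R}\ge\sqrt W/9$. Since $\log W=\Theta(n^2)$, the claim follows for small enough $c_1$. ∎

## I Proof of Theorem 2

All transmitted numbers are integers of absolute value at most $n^4$, so the bounds on rounds and message length are immediate. Assume throughout that $n$ is large.

*Bounds on the fair rates.* By Lemma 1, all links of a transmitter $u$ have the same fair rate $x_u^*$, and $x_u^*\le1/d_u$. Lemma 1 also gives $x_u^*\le x_v^*$ whenever $(v,j)\in L$ and $u\in\bar K_j$.

The choice $p_{uj}=1/(nd_u)$ gives every link a rate of at least $1/(en^2)$, so every fair rate is at least that large. For a link $(i,w)$, formula (1) then gives $\sum_{v\in\bar K_w\setminus\{i\}}P^*_v\le1+2\Lambda$. Thus, for every receiver $w$, summing over transmitters $v$,
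$$\sum_{v\in\bar K_w}d_vx_v^*\le\sum_{v\in\bar K_w}P_v^*\le3\Lambda.\tag{4}$$
Put $C_u=\max_wC(u,w)\ge1$. Combining (4) with the inequality $x_u^*\le x_v^*$ gives
$$C_u\,x_u^*\le3\Lambda,\qquad S_j\,x_u^*\le3\Lambda\quad(j\in O_u).\tag{5}$$

*The sketch.* Condition on all $\xi_w$ except one whose coefficient is $C_u$. At most $2n^{0.9}+1$ of its $2n+1$ values give $|Z_u|<n^{0.9}C_u$. So this event has probability at most $2n^{-0.1}$. By Hoeffding's inequality, $|Z_u|>n^{1.5}\Lambda C_u$ has probability at most $2e^{-\Lambda^2/2}$.

Hence, except with probability $n\big((2n^{-0.1})^{30}+60e^{-\Lambda^2/2}\big)\le1/n$, all transmitters satisfy
$$n^{0.9}C_u\le\hat Z_u\le n^{1.5}\Lambda\,C_u .$$
We assume this from now on.

*Weak transmitters.* If $u$ is weak, then either $S_j\ge\Lambda^2d_u$ for some $j\in O_u$, or $C_u\ge n^{0.1}d_u/\Lambda\ge\Lambda^2d_u$. By (5),
$$x_u^*\le3/(\Lambda d_u).\tag{6}$$

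*Strong transmitters.* If $u$ is strong, then $C_u<n^{0.7}d_u$. Each set $I_j$ contains fewer than $\Lambda^2$ strong transmitters, since otherwise the one with the least $d_u$ would have $S_j\ge\Lambda^2d_u$. Therefore $\sum_{u\text{ strong}}d_u\le\Lambda^2n$. For each receiver $w$ this gives
$$\sum_{u\text{ strong}}C(u,w)\le n^{1.7}\Lambda^2 .$$
Each link $(v,j)$ with $v\in\bar K_w$ and $j$ busy contributes at least $n/\Lambda$ to this sum. So there are at most $n^{0.7}\Lambda^3$ such links, and their attempt probabilities total at most $n^{-0.1}\Lambda^3\le1/4$.

*Achieved rates.* Every transmitter $v$ lies in $\bar K_w$ for some receiver $w$. Hence $P_v\le1/4+\Lambda/n\le1/2$. In particular, the fallback in step 5 is not used, and $1-P_v\ge e^{-2P_v}$.

If $\bar K_j$ contains $s$ strong transmitters, for a receiver $j$, then
$$\sum_{v\in\bar K_j}P_v\le\frac14+1+\frac{s\Lambda}{16n}.$$
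So the product in (1) is at least $e^{-3}$ when $j$ is not busy, and at least $e^{-3}n^{-1/8}$ when it is. For a link $(u,j)$ there are three cases.

1. If $j$ is busy, then $x_{uj}\ge e^{-3}n^{-0.925}\ge\Lambda/n\ge\Lambda x_u^*/n$.
2. If $j$ is not busy and $u$ is strong, then $x_{uj}\ge e^{-3}\Lambda/(16nd_u)\ge\Lambda x_u^*/(16e^3n)$.
3. If $j$ is not busy and $u$ is weak, then (6) gives $x_{uj}\ge e^{-3}/(nd_u)\ge\Lambda x_u^*/(3e^3n)$.

In every case $x_{uj}\ge x_u^*\big/(16e^3n/\Lambda)$. ∎
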